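# DIAGONAL EXPECTATION PROPAGATION BY HAAR INTEGRATION BY PARTS: A DIRECT PROOF OF THE MMSE FORMULA AND ITS RANGE OF VALIDITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Xiao, Chen and Slock state that, under right-orthogonally invariant (ROI) sensing, every diagonal Expectation Propagation (EP) fixed point with bounded site precisions has equal likelihood precisions and attains the MMSE of a scalar Gaussian channel. We show that this is false in its stated generality: there can be such fixed points with arbitrarily large error. We then prove a corrected theorem. Asymptotic equalization needs no further hypothesis. Scalar decoupling holds if and only if, at the equalized precision, the site bounds hold for every denoiser input, and the MMSE formula then follows. One integration by parts on the orthogonal group yields equalization, Gaussianity and the noise level. The proof uses no leave-one-out construction, central limit theorem or state evolution.

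**Index Terms—** Expectation Propagation, scalar decoupling, MMSE, Haar measure, Stein's identity

## 1. INTRODUCTION

Expectation Propagation approximates a posterior by matching moments [1]. Its diagonal version carries one precision per coordinate, and the cavity precisions have long been expected to self-average in large invariant models [2]. The main theorem of Xiao, Chen and Slock [3, Thm. 2] asserts this equalization at every fixed point with bounded sites, together with a scalar formula for the mean-squared error.

The difficulty is that a fixed point depends on the sensing matrix. The leave-one-out argument of [3] does not control this dependence, and Çakmak and Opper [4] obtain equalization by assuming asymptotic freeness. For scalar precisions, state evolution describes the iterates rigorously [5, 6]. The closest rigorous results on fixed points concern convex estimators, and they combine state evolution with a convergence analysis of an auxiliary iteration [7–9].

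In this work we differentiate the fixed-point equation along rotations of the sensing matrix. The resulting identity gives (i) equalization, when applied to the resolvent; (ii) Stein's characterization of the Gaussian law, when applied to the residual; and (iii) the variance of that law, when applied to the opposite message. **We do not prove [3, Thm. 2] as printed, since Proposition 3 refutes it.** Theorem 2 proves its conclusions, read asymptotically, under one added condition. That condition is necessary for the decoupling on which [3] relies.

Several ingredients are borrowed. Haar integration by parts for resolvents is due to Pastur and Vasilchuk [10]. Uniformity over diagonal matrices through concentration and a net appears in [11]; see also [12]. Stein's method was applied to local fields by Chatterjee [13], and to convex estimators with Gaussian designs by Bellec and Zhang [14]. Viewing a Bayes denoiser as a convex proximal map when the smoothed prior is log-concave follows [9, 15]. The vectors $\nu,u$ of Section 6 are, up to scale, the message errors of [5], and (15) is the corresponding state-evolution fixed-point equation.

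Compared with [5–9], we analyze no iteration and never condition a Haar matrix on earlier iterates. The only random-matrix result we cite is the concentration inequality (5).

## 2. MODEL AND FIXED-POINT EQUATIONS

We observe
$$y=Ax+v,\qquad A\in\mathbb R^{m\times n},\qquad v\sim\mathcal N(0,\sigma^2I), \tag{1}$$
where $A,x,v$ are independent and the $x_i$ are i.i.d. with law $p_0$ of finite second moment. Put $J=\sigma^{-2}A^\top A$ and $b=\sigma^{-2}A^\top v$.

*Notations:* We write $\operatorname{tr}_n=\frac1n\operatorname{tr}$, $\langle w,z\rangle=\frac1n w^\top z$ and $\|w\|_n^2=\langle w,w\rangle$. An unmarked norm is Euclidean or operator norm. Scalar functions act coordinatewise, and a scalar added to a matrix is a multiple of $I$. Constants $c,C>0$ do not depend on $n$, which is taken large.

Let $f(r;g)$ and $\operatorname{var}(r;g)$ be the mean and variance of the law proportional to $e^{-g(t-r)^2/2}p_0(dt)$. Both are smooth for $g>0$, and $\partial_rf=g\operatorname{var}$. For independent $X\sim p_0$ and $Z\sim\mathcal N(0,1)$, set
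$$\operatorname{mmse}(\tau)=\mathbb E\big(f(X+\sqrt\tau Z;1/\tau)-X\big)^2 .$$

**Definition 1 (EP fixed point).** *A fixed point consists of vectors $r_2,\hat x$ and diagonal matrices $\Gamma_k=\operatorname{diag}(\gamma_{k,i})$, $k=1,2$, with $\Gamma_1\succ0$, such that*
$$\hat x_i=f(r_{2,i};\gamma_{2,i}),\qquad \Gamma_2(r_2-\hat x)=b-J(\hat x-x), \tag{2}$$
$$\operatorname{var}(r_{2,i};\gamma_{2,i})=\big[(\Gamma_1+J)^{-1}\big]_{ii}=\frac1{\gamma_{1,i}+\gamma_{2,i}}. \tag{3}$$

This is [3, Def. 1] with $r_1$ eliminated through $\Gamma_1r_1=(\Gamma_1+\Gamma_2)\hat x-\Gamma_2r_2$. The vector $\hat x$ is the estimate called $\mathbf x_1$ there.

## 3. ASSUMPTIONS AND HAAR CONCENTRATION

We work under the hypotheses of [3].

**Assumption 1 (ROI sensing and admissible sites).** *Let $m/n\to\delta\in(0,1)$ and $A=U[\operatorname{diag}(\sqrt{\lambda_k})\ \ 0]V^\top$, where $U,V$ are independent Haar orthogonal matrices. The $\lambda_k$ are at most $\Lambda$, their empirical law converges, and their average tends to $1$. Fix $0<\underline\gamma\le\overline\gamma<\infty$, and let $\mathcal D$ be the set of diagonal matrices with entries in $[\underline\gamma,\overline\gamma]$. A fixed point is* admissible *if $\Gamma_1\in\mathcal D$.*

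An independent random spectrum is handled by conditioning on it. We have $J=VJ_0V^\top$ and $b=Vb_0$, where $J_0$ is diagonal and $b_0\sim\mathcal N(0,J_0)$ is independent of $V$. The spectral law of $J$ tends to a law $\mu$ with mean $\delta/\sigma^2>0$.

Let $a_i$ be the columns of $A$. For $D=\operatorname{diag}(d_i)\succ0$, the Schur complement and Woodbury formulas give
$$\frac1{[(D+J)^{-1}]_{ii}}-d_i=a_i^\top\Big(\sigma^2+\sum_{j\ne i}\frac{a_ja_j^\top}{d_j}\Big)^{-1}a_i\in\Big[\frac{\|a_i\|^2}{\sigma^2+\Lambda/\min_jd_j},\ \frac\Lambda{\sigma^2}\Big]. \tag{4}$$
In particular, $0<\gamma_{2,i}\le\Lambda/\sigma^2$ almost surely.

The last column of $V$ does not enter $A$, so we may take $V$ Haar on $SO(n)$. If $F$ is $L$-Lipschitz on $SO(n)$ in Frobenius norm, then [16, Thm. 5.17]
$$\mathbb P(|F-\mathbb EF|\ge t)\le2e^{-cnt^2/L^2}. \tag{5}$$

Let $K_{ij}=E_{ij}-E_{ji}$, where $E_{ij}$ are the matrix units, and let $\partial_{ij}$ be the derivative at $t=0$ along $V\mapsto e^{tK_{ij}}V$. Thus $\partial_{ij}J=K_{ij}J-JK_{ij}$ and $\partial_{ij}b=K_{ij}b$. For a smooth vector function $w(V)$, define $w^\sharp$ by
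$$w^\sharp_j=\frac1n\sum_i\partial_{ij}w_i .$$

**Lemma 1 (Integration by parts).** *For smooth $w,z$,*
$$\mathbb Ew^\sharp=0,\qquad \mathbb E\langle w^\sharp,z\rangle=\mathbb E\langle w,z^\sharp\rangle. \tag{6}$$
*Moreover, if $M_l,z_l$ do not depend on $i,j$, then*
$$\partial_{ij}w=\sum_lM_lK_{ij}z_l\quad\Longrightarrow\quad w^\sharp=\sum_l\Big((\operatorname{tr}_nM_l)z_l-\tfrac1nM_l^\top z_l\Big). \tag{7}$$

*Proof.* Haar invariance gives $\mathbb E\,\partial_{ij}F=0$. Take $F=w_i$ and sum over $i$. Then take $F=w_iz_j$, sum over $i,j$, and use $\partial_{ij}=-\partial_{ji}$. For (7), sum $(MK_{ij}z)_i=M_{ii}z_j-M_{ij}z_i$ over $i$. □

For $D\in\mathcal D$, put
$$G=(D+J)^{-1},\qquad \gamma_D=\frac{\operatorname{tr}JG}{\operatorname{tr}G},\qquad \beta_D=\frac{\operatorname{tr}DG}{\operatorname{tr}G}. \tag{8}$$
Then $c\preceq G\preceq C$, both scalars lie in $[c,C]$, and $\beta_D+\gamma_D=1/\operatorname{tr}_nG$. By the resolvent identity and $|\operatorname{tr}_nM|\le n^{-1/2}\|M\|_F$, both scalars are $Cn^{-1/2}$-Lipschitz in $(D,V)$ for the Frobenius norm.

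The next estimate is uniform in $D$, so it applies when $D$ depends on the data.

**Proposition 1 (Uniform resolvent identities).** *Let $\varepsilon_n$ be the supremum of*
$$\big|\operatorname{tr}_nT\big((D+\gamma_D)G-I\big)\big|+\big|\operatorname{tr}_nVTV^\top\big((J+\beta_D)G-I\big)\big| \tag{9}$$
*over $D\in\mathcal D$ and diagonal $T$ with $\|T\|\le1$. Then $\mathbb E\varepsilon_n\to0$.*

*Proof.* Fix $D,T$. Since $\partial_{ij}G=GJK_{ij}G-GK_{ij}JG$, Lemma 1 applied to the columns of $G$ gives
$$\mathbb E\big[(\operatorname{tr}_nG)(\gamma_DG-JG)\big]=\tfrac1n\mathbb E[JG^2-GJG].$$
As $JG=I-DG$, the function $F=\operatorname{tr}_nG\cdot\operatorname{tr}_nT((D+\gamma_D)G-I)$ has mean $O(1/n)$. It is $Cn^{-1/2}$-Lipschitz in $V$. By (5), it deviates from its mean by $\eta$ with probability at most $2e^{-c\eta^2n^2}$.

The function $F$ is also $C$-Lipschitz in $(D,T)$ for the operator norm, and these pairs have an $\eta$-net of size $(C/\eta)^{2n}$. A union bound gives $\sup|F|\xrightarrow p0$. Dividing by $\operatorname{tr}_nG\ge c$ handles the first term of (9).

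For the second term, apply the same argument to $V^\top GV=(J_0+V^\top DV)^{-1}$, where $J_0$ is now fixed and $D$ is rotated. Finally, $\varepsilon_n\le C$, so convergence in probability gives convergence in mean. □

## 4. EQUALIZATION OF THE LIKELIHOOD SITE

Proposition 1 already contains the equalization claim, for every prior.

**Proposition 2 (Equalization).** *At every admissible fixed point, the scalar $\hat\gamma:=\gamma_{\Gamma_1}$ satisfies*
$$\frac1n\sum_i|\gamma_{2,i}-\hat\gamma|\le C\varepsilon_n. \tag{10}$$

*Proof.* Take $D=\Gamma_1$. By (3), $(d_i+\hat\gamma)G_{ii}-1=(\hat\gamma-\gamma_{2,i})G_{ii}$. Choose $T_{ii}=\operatorname{sgn}(\hat\gamma-\gamma_{2,i})$ in (9) and use $G_{ii}\ge c$. □

If the fixed point is selected symmetrically in the coordinates, exchangeability gives $\gamma_{2,i}-\hat\gamma\xrightarrow p0$ for each $i$.

Equalization can only be asymptotic. For $p_0=\mathcal N(0,1)$, $AA^\top=I$ and $\sigma=1$, one finds $\Gamma_1=I$ and $\gamma_{2,i}=\|a_i\|^2/(2-\|a_i\|^2)$. These numbers are unequal and tend to $\delta/(2-\delta)$. The common value proposed in [3] is $\frac1m\operatorname{tr}(\sigma^2+A\Gamma_1^{-1}A^\top)^{-1}$. It equals $1/2$ here, so it must be replaced by $\hat\gamma$.

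## 5. CONVEX REDUCTION

With the precisions equalized, we can compare a fixed point with the solution of an equation that has a single precision. Admissibility bounds $1/\operatorname{var}-\gamma_{2,i}$ only at the realized inputs $r_{2,i}$. The precisions at which the bounds hold for all inputs form the set
$$\mathcal S=\Big\{\gamma>0:\ \underline\gamma\le\frac1{\operatorname{var}(r;\gamma)}-\gamma\le\overline\gamma\ \text{ for all }r\in\mathbb R\Big\}, \tag{11}$$
which is closed in $(0,\infty)$.

Fix $\gamma\in\mathcal S$ and write $f=f(\cdot;\gamma)$, so that $c\le f'<1$. The function $\varphi(t)=\gamma(f^{-1}(t)-t)$ has derivative $1/\operatorname{var}(f^{-1}(t);\gamma)-\gamma\in[\underline\gamma,\overline\gamma]$. Hence $w\mapsto\varphi(w)+J(w-x)-b$ is the gradient of a $\underline\gamma$-strongly convex function. It has a unique zero $\xi$, which is smooth in $V$, and
$$\|w-\xi\|_n\le\underline\gamma^{-1}\|\varphi(w)+J(w-x)-b\|_n\quad\text{for all }w. \tag{12}$$
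In Sections 5 and 6 and in the proof of Theorem 2, we use
$$e=\xi-x,\qquad h=\varphi(\xi)=b-Je,\qquad D=\operatorname{diag}(\varphi'(\xi_i))\in\mathcal D. \tag{13}$$

**Lemma 2 (Comparison).** *For an admissible fixed point, put $\hat h=\Gamma_2(r_2-\hat x)$ and $\eta=\frac1n\sum_i|\gamma_{2,i}-\gamma|$. Then*
$$\|\hat x-\xi\|_n+\|\hat h-h\|_n+|\hat\gamma-\gamma_D|\le C\sqrt\eta .$$

*Proof.* Let $q$ be the law of $Y=X-t$ under the scalar posterior with precision $\gamma$ and mean $t$. Its tilt $q_s\propto e^{sY}q$ comes from the posterior at another input. The cumulant generating function $\kappa$ of $q$ therefore satisfies $\kappa'(0)=0$ and $c\le\kappa''\le C$. So $q$ is sub-Gaussian, uniformly in $t$. In particular, $\varphi''(t)=-\kappa'''(0)/\kappa''(0)^3$ is bounded.

Take $t=\hat x_i$, $\alpha=\gamma-\gamma_{2,i}$ and $\theta=\hat h_i-\varphi(t)$. Note that $|\alpha|\le C$ by (4). We claim that
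$$|\theta|+|\gamma_{1,i}-\varphi'(t)|\le C\sqrt{|\alpha|}. \tag{14}$$
This is immediate if $\alpha=0$. Otherwise, under the EP posterior, $Y$ has law $\hat q\propto e^{\theta Y+\alpha Y^2/2}q$, with mean zero and variance in $[c,C]$. For $|s|\le\sqrt{|\alpha|}$,
$$0\le \mathrm{KL}(\hat q\|q_s)+\mathrm{KL}(q_s\|\hat q)=(\mathbb E_{\hat q}-\mathbb E_{q_s})\big[(\theta-s)Y+\tfrac\alpha2Y^2\big]\le(s-\theta)\kappa'(s)+C|\alpha|.$$
Since $\kappa'(s)/s\ge c$, the choices $s=\pm\sqrt{|\alpha|}$ give $|\theta|\le C\sqrt{|\alpha|}$.

The choice $s=0$ gives $\mathrm{KL}(\hat q\|q)\le C|\alpha|$. By the Gibbs variational inequality and sub-Gaussianity, for $|\lambda|\le c$,
$$\lambda(\mathbb E_{\hat q}Y^2-\mathbb E_qY^2)\le\mathrm{KL}(\hat q\|q)+\log\mathbb E_qe^{\lambda(Y^2-\mathbb E_qY^2)}\le C|\alpha|+C\lambda^2 .$$
Take $\lambda$ to be a small multiple of $\pm\sqrt{|\alpha|}$. The two variances then differ by at most $C\sqrt{|\alpha|}$, and so do their reciprocals $\gamma_{1,i}+\gamma_{2,i}$ and $\varphi'(t)+\gamma$. This proves (14).

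By (2), the residual in (12) at $w=\hat x$ is $\varphi(\hat x)-\hat h$, whose norm is at most $C\sqrt\eta$ by (14). This bounds $\hat x-\xi$, and then $\hat h-h$. Since $\varphi''$ is bounded, (14) also gives $n^{-1/2}\|\Gamma_1-D\|_F\le C\sqrt\eta$, which bounds $\hat\gamma-\gamma_D$. □

## 6. EFFECTIVE AWGN CHANNEL

By Lemma 2, it remains to study $\xi$. Define $\nu=e+h/\gamma$, so that $\xi=f(x+\nu)$.

We condition on $(x,b_0)$. Convergence in probability can be checked along subsequences, so by the law of large numbers we may assume that:

- the empirical law of $x$ tends to $p_0$, together with its second moment;
- $\langle b,B(J)b\rangle=\langle b_0,B(J_0)b_0\rangle\to\int tB(t)\,d\mu(t)$ for every continuous $B$.

By (12), $\|\xi\|_n\le C$ and $\|\xi(V)-\xi(V')\|_n\le C\|V-V'\|_F$. By (5), the following therefore have variance $O(1/n)$: the scalars $\gamma_D$ and $\beta_D$, the inner products among $e$ and $h$, and the averages of any Lipschitz function of $(x_i,\nu_i)$.

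**Theorem 1 (Matched AWGN channel).** *Let $\gamma\in\mathcal S$, and suppose that $\mathbb E\gamma_D\to\gamma$ along a sequence of dimensions. Along that sequence, the empirical law of $(x_i,\nu_i)$ converges in probability to $p_0\otimes\mathcal N(0,1/\gamma)$, and $\|e\|_n^2\xrightarrow p\operatorname{mmse}(1/\gamma)$. Moreover,*
$$\operatorname{mmse}(1/\gamma)=\frac1{\beta+\gamma}=\int\frac{d\mu(t)}{\beta+t}\quad\text{for some }\beta>0. \tag{15}$$

*Proof.* It suffices to work along a further subsequence on which, in probability,
$$\beta_D\to\beta,\qquad \|\nu\|_n^2\to\tau,\qquad \|u\|_n^2\to\beta+\Delta,\qquad\text{where }u:=\beta e-h,$$
for constants $\beta,\tau,\Delta$. Put $\chi=1/(\beta+\gamma)$, the limit of $\operatorname{tr}_nG$. Write $\approx$ when the difference tends to zero in mean, measured in $\|\cdot\|_n$ for vectors. Differentiating $\varphi(x+e)=b-Je$ gives
$$\partial_{ij}e=GK_{ij}h+GJK_{ij}e,\qquad \partial_{ij}h=D\,\partial_{ij}e. \tag{16}$$

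*Gaussianity.* Let $\psi(x,\nu)$ be smooth with $\partial_\nu\psi$ bounded, and put $T=\operatorname{diag}(\partial_\nu\psi(x_i,\nu_i))$. The vector $\psi=(\psi(x_i,\nu_i))_i$ satisfies $\partial_{ij}\psi=\gamma^{-1}T(D+\gamma)\partial_{ij}e$. Proposition 1 and $GJ=I-GD$ give
$$\operatorname{tr}_nT(D+\gamma)G\approx\operatorname{tr}_nT,\qquad \operatorname{tr}_nT(D+\gamma)GJ\approx\operatorname{tr}_nT(D+\gamma)-\operatorname{tr}_nDT=\gamma\operatorname{tr}_nT.$$
By (7) and (16), $\psi^\sharp\approx(\operatorname{tr}_nT)(h/\gamma+e)=(\operatorname{tr}_nT)\nu$. In particular, $\nu^\sharp\approx\nu$. Now (6) becomes Stein's identity:
$$\mathbb E\langle\psi,\nu\rangle=\tau\,\mathbb E\operatorname{tr}_nT+o(1). \tag{17}$$

Apply it to the real and imaginary parts of $e^{\mathrm i(sx+t\nu)}$. The function $\Phi_n(s,t)=\mathbb E\frac1n\sum_je^{\mathrm i(sx_j+t\nu_j)}$ satisfies $\partial_t\Phi_n=-\tau t\Phi_n+o(1)$, with an error bounded on compact $t$-intervals. Integrating gives
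$$\Phi_n(s,t)\to\mathbb E[e^{\mathrm isX}]\,e^{-\tau t^2/2}.$$
By concentration, the empirical law tends to $p_0\otimes\mathcal N(0,\tau)$ in probability. Its second moments tend to those of this limit. Hence averages of continuous functions of at most quadratic growth also converge.

*Second moments.* Put $H=(\beta+J)^{-1}$ and $W=(\beta-D)G=(J+\beta)G-I$. By (16),
$$\partial_{ij}u=WK_{ij}h+WJK_{ij}e.$$
For $B\in\{I,H,H^2\}$, the second term of (9) gives $\operatorname{tr}_nBW\approx0$ and $\operatorname{tr}_nBWJ\approx0$. Since $HW=G-H$, it follows that $\chi=\int(\beta+t)^{-1}d\mu$. Since $\partial_{ij}B=K_{ij}B-BK_{ij}$, (7) gives
$$u^\sharp\approx0,\qquad (Bu)^\sharp\approx Bu-(\operatorname{tr}_nB)u,\qquad (Bb)^\sharp\approx Bb.$$
Pairing $Bu$ and $Bb$ with $u$ in (6) yields
$$\mathbb E\langle u,Bu\rangle=(\beta+\Delta)\operatorname{tr}_nB+o(1),\qquad \mathbb E\langle u,Bb\rangle=o(1). \tag{18}$$

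Let $\chi_2=\int(\beta+t)^{-2}d\mu\ge\chi^2$. As $e=H(u+b)$, (18) gives $\|e\|_n^2\xrightarrow p\chi+\Delta\chi_2$ and $\langle e,u\rangle\xrightarrow p(\beta+\Delta)\chi$. Substituting $\gamma\nu=e/\chi-u$ and $h=\beta e-u$, we obtain
$$\gamma^2\tau-\gamma=\Delta\Big(\frac{\chi_2}{\chi^2}-1\Big),\qquad \langle e,h\rangle\xrightarrow p-\Delta\int\frac{t\,d\mu(t)}{(\beta+t)^2}. \tag{19}$$
The last integral is strictly positive.

*Matching.* Put $R=X+sZ$, $P=f(R)-X$, $N=R-f(R)$ and $k(s)=\mathbb E[PN]$. The Gaussian limit gives $\langle e,h\rangle\xrightarrow p\gamma k(\sqrt\tau)$. Since $P+N=sZ$, we have pointwise
$$\frac d{ds}\frac{PN}s=\frac{f'(R)N^2+(1-f'(R))P^2}{s^2}\ge0 .$$
At $s=\gamma^{-1/2}$ we have $f(R)=\mathbb E[X\mid R]$, so $k(s)=0$ by orthogonality. Hence $k\le0$ on $[0,\gamma^{-1/2}]$ and $k\ge0$ beyond it.

If $\Delta>0$, the first relation in (19) gives $\tau\ge1/\gamma$, so $k(\sqrt\tau)\ge0$. This contradicts the second relation. The case $\Delta<0$ is excluded in the same way. Thus $\Delta=0$, $\tau=1/\gamma$, and $\chi=\lim\|e\|_n^2=\operatorname{mmse}(1/\gamma)$. □

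## 7. MAIN THEOREM

We now transfer Theorem 1 to EP. As in [3, Thm. 2], $\tau_1$ denotes the noise variance of the channel seen by the denoiser.

**Theorem 2 (Equalization and MMSE at diagonal-EP fixed points).** *Under Assumption 1, take any measurable choice of admissible fixed points, defined with probability tending to one. Then $\frac1n\sum_i|\gamma_{2,i}-\hat\gamma|\xrightarrow p0$, and the following are equivalent:*

*(a) $\operatorname{dist}(\hat\gamma,\mathcal S)\xrightarrow p0$.*

*(b) For some constant $\tau_1>0$, the empirical law of $(x_i,r_{2,i})$ converges weakly in probability to the law of $(X,X+\sqrt{\tau_1}Z)$.*

*When they hold, (15) has exactly one solution $\gamma_2^\star$ in $\mathcal S$, we have $\tau_1=1/\gamma_2^\star$, and*
$$\frac1n\sum_i|\gamma_{2,i}-\gamma_2^\star|\xrightarrow p0,\qquad \frac1n\sum_i(\hat x_i-x_i)^2\xrightarrow p\operatorname{mmse}(\tau_1). \tag{20}$$

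*Proof.* The first assertion is Proposition 2.

*Uniqueness.* Suppose $\gamma<\gamma'$ in $\mathcal S$ both solve (15), with parameters $\beta,\beta'$. Monotonicity of the MMSE gives $\beta\le\beta'$, and equality would force $\gamma=\gamma'$. Therefore
$$\gamma\operatorname{mmse}(1/\gamma)=\int\frac{t\,d\mu}{\beta+t}>\int\frac{t\,d\mu}{\beta'+t}=\gamma'\operatorname{mmse}(1/\gamma'). \tag{21}$$
The density $\rho_g$ of $X+Z/\sqrt g$ satisfies $-(\log\rho_g)''=g(1-g\operatorname{var}(\cdot;g))$, so it is log-concave at $g=\gamma'$. Convolution preserves log-concavity [17], hence $g\operatorname{var}\le1$ for all $g\le\gamma'$. The scalar identity $\frac d{dg}\operatorname{mmse}(1/g)=-\int\operatorname{var}^2\rho_g$ from [18] then gives
$$\frac d{dg}\big[g\operatorname{mmse}(1/g)\big]=\int\operatorname{var}\cdot(1-g\operatorname{var})\,\rho_g\ge0\qquad(g\le\gamma'),$$
which contradicts (21).

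Call $\gamma$ a *limit value* if $\limsup_n\mathbb P(|\hat\gamma-\gamma|<\epsilon)>0$ for every $\epsilon>0$. Since $\hat\gamma\in[c,C]$, limit values exist. If there is only one, $\hat\gamma$ converges to it in probability.

*(a) implies (b) and (20).* Passing to a subsequence, we may condition on $(x,b_0)$ as in Section 6, with (a) holding conditionally. Any limit value $\gamma$ lies in $\mathcal S$. Construct $\xi$ and $D$ for this $\gamma$. For $\epsilon<1$, Proposition 2 and Lemma 2 give
$$|\gamma_D-\gamma|\le C\sqrt{\epsilon+\varepsilon_n}\quad\text{on the event }|\hat\gamma-\gamma|<\epsilon .$$
Since $\gamma_D$ has vanishing variance, $\liminf_n|\mathbb E\gamma_D-\gamma|\le C\sqrt\epsilon$ for every such $\epsilon$. Theorem 1 therefore applies along a subsequence, and $\gamma$ solves (15).

By uniqueness, $\hat\gamma\xrightarrow p\gamma_2^\star$, a value that does not depend on the conditioning. With (10), this is the first limit in (20). At $\gamma=\gamma_2^\star$, Lemma 2 now gives
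$$\|\hat x-\xi\|_n+\|\hat h-h\|_n+|\gamma_D-\gamma|\xrightarrow p0,$$
and Theorem 1 yields the second limit. Finally, $r_{2,i}=\hat x_i+\hat h_i/\gamma_{2,i}$ and $x_i+\nu_i=\xi_i+h_i/\gamma$ differ by $o(1)$ outside a fraction of indices that vanishes in probability. This gives (b).

*(b) implies (a).* Let $\gamma$ be a limit value, $r\in\mathbb R$ and $\epsilon>0$. By (b), with probability tending to one, a fixed positive fraction of the indices have $|r_{2,i}-r|<\epsilon$. By (10), with positive probability for infinitely many $n$, one of these also has $|\gamma_{2,i}-\gamma|<2\epsilon$. At that index,
$$1/\operatorname{var}(r_{2,i};\gamma_{2,i})-\gamma_{2,i}=\gamma_{1,i}\in[\underline\gamma,\overline\gamma].$$
Letting $\epsilon\to0$ shows that $\gamma\in\mathcal S$. All limit values thus lie in $\mathcal S$, and compactness gives (a). □

**Corollary 1 (Strongly log-concave priors).** *If $p_0$ has density $e^{-\Psi}$ with $\underline\gamma\le\Psi''\le\overline\gamma$, then fixed points exist almost surely, all are admissible, and every measurable choice of them satisfies (20).*

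*Proof.* A density whose negative logarithm has second derivative in $[l,l']$, with $l>0$, has variance in $[1/l',1/l]$, by the Cramér–Rao and Brascamp–Lieb inequalities [19]. So $\mathcal S=(0,\infty)$, and both admissibility and (a) are automatic.

For existence, let $(\gamma_{2,i})$ range over the product of the intervals in (4), with $\min_jd_j$ replaced by $\underline\gamma$. By strong convexity, (2) has a unique solution, continuous in $\Gamma_2$. Put $d_i=1/\operatorname{var}(r_{2,i};\gamma_{2,i})-\gamma_{2,i}$. Then (4) returns a point of the same box, and Brouwer's theorem gives a fixed point. □

Condition (a) cannot simply be dropped from Theorem 2.

**Proposition 3 (Failure of the unrestricted statement).** *For every ensemble in Assumption 1 and every $\sigma>0$, there are constants $\underline\gamma,\overline\gamma$ and a prior with all moments finite such that, with probability tending to one, admissible fixed points exist with $\|\hat x-x\|_n$ arbitrarily large.*

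Since $\operatorname{mmse}(\tau)\le\operatorname{Var}X$ for every $\tau$, this refutes [3, Thm. 2] however $\tau_1$ is defined.

*Proof.* Put $g_-=\delta/(2\sigma^2+2\Lambda)$ and $g_+=\Lambda/\sigma^2$. Take $p_0(\{Lk\})\propto e^{-\sqrt{|k|}}$ for $k\in\mathbb Z$. For $r=Lk+t$ with $|t|\le1$, and $g\in[g_-,g_+]$, the posterior odds of $L(k+j)$ against $Lk$ are
$$\exp\Big(\sqrt{|k|}-\sqrt{|k+j|}+gLjt-\tfrac12gL^2j^2\Big). \tag{22}$$
The difference of square roots is at most $\sqrt{|j|}$ in modulus. Hence $0<c_L\le\operatorname{var}(r;g)\le\omega_L$ uniformly in $k,t,g$, where $\omega_L\to0$ as $L\to\infty$. Fix $L$ such that
$$1/\omega_L\ge1+g_+,\qquad (1+g_+/g_-)\,g_+\omega_L\le\tfrac12,$$
and set $\underline\gamma=1$, $\overline\gamma=1/c_L$. At $t=0$, the odds (22) become even in $j$ as $|k|\to\infty$. By dominated convergence, $f(Lk;g)-Lk\to0$ uniformly in $g\in[g_-,g_+]$.

Each $\|a_i\|^2$ is $C$-Lipschitz in $V$, with mean tending to $\delta$. By (5), $\min_i\|a_i\|^2\ge\delta/2$ with probability tending to one. The last column $w$ of $V$ satisfies $Jw=0$, and its coordinates are almost surely linearly independent over $\mathbb Q$. Fix $n$ and data with these properties.

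Choose $z$ with $J(z-x)=b$. By Kronecker's theorem, every tail of the ray $\{z+sw:s>0\}$ is dense modulo $L\mathbb Z^n$. Hence there is a sequence of points $\ell\in L\mathbb Z^n$ along which
$$\min_i|\ell_i|\to\infty,\qquad \rho:=b-J(\ell-x)\to0 .$$

For $t\in\mathbb R^n$ with $\|t\|\le1$, and $g\in[g_-,g_+]^n$, set
$$\zeta_i=f(\ell_i+t_i;g_i)-\ell_i,\qquad d_i=\frac1{\operatorname{var}(\ell_i+t_i;g_i)}-g_i\in[\underline\gamma,\overline\gamma].$$
Define a continuous map $(t,g)\mapsto(t',g')$ by
$$t'=\zeta+\operatorname{diag}(g)^{-1}(\rho-J\zeta),\qquad g_i'=\frac1{[(\operatorname{diag}(d)+J)^{-1}]_{ii}}-d_i .$$
By (4), $g'\in[g_-,g_+]^n$. Since $\partial_rf=g\operatorname{var}$, we have $\|\zeta\|\le g_+\omega_L+o(1)$ along the sequence, uniformly in $(t,g)$. Thus $\|t'\|\le\frac12+o(1)$.

For all sufficiently late $\ell$, Brouwer's theorem gives a point with $(t',g')=(t,g)$. Then $r_2=\ell+t$, $\hat x=\ell+\zeta$, $\Gamma_1=\operatorname{diag}(d)$ and $\Gamma_2=\operatorname{diag}(g)$ satisfy (2) and (3) exactly. These fixed points are admissible, and $\|\hat x-x\|_n\to\infty$ along the sequence. □

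## 8. CONCLUSION

A single Haar identity accounts for equalization, Gaussian residuals and the effective noise level of diagonal EP. Equalization holds at all admissible fixed points. Decoupling holds exactly under condition (a), and it brings with it the MMSE formula and a unique noise level. Without that condition the formula can fail. As in the formal statement of [3], the MMSE here is that of the scalar channel, and we make no claim about the posterior risk of the vector model or the convergence of EP iterations. Fixed points with negative site precisions lie outside Assumption 1 and are not treated.
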